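# Arbitrary Sharpness Dynamics in Deep Linear Networks: One Example, Designed Initializations, and a Threshold at Six Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness of a neural network often falls early in training and rises afterwards. Kalra, He and Barkeshli explained this pattern with a two-layer linear network trained on one example (the UV model), measuring sharpness by the trace of the loss Hessian. We keep the single example, the squared loss and this measure of sharpness, and ask how much of the picture survives at depth $L$ when the initialization is arbitrary. We prove three things. (i) Under gradient flow, sharpness can only fall and then rise if $L\le3$, whereas for $L\ge4$ and a nonzero target it can have $n-1$ peaks at width $n$. (ii) For $L\le5$, a width-independent inequality excludes an open set of training curves. (iii) For $L\ge6$, large width and a small output multiplier (as in neural tangent parameterization), training curves on a finite horizon are arbitrary. Gradient flow uniformly approximates any positive continuous sharpness curve, and gradient descent at any given learning rate exactly reproduces any finite sequence of nonzero residuals and positive sharpness values. In this regime, no fixed number of continuous variables predicts training from every initialization, even approximately. Our initializations are designed and highly unbalanced, and we make no claim about typical random ones.

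## 1 Introduction

The curvature of the loss evolves in a remarkably repeatable way during training. An early sharpness reduction is commonly followed by progressive sharpening and, at large learning rates, by oscillations at the edge of stability (Cohen et al., 2021; Kalra & Barkeshli, 2023). Kalra, He and Barkeshli (2025) found all of these regimes in the UV model. The residual $\Delta f$ and Hessian trace $\lambda$ of that model obey two closed equations at every width, so one phase portrait covers every initialization. They suggested that deep linear networks can be treated likewise, after adding more function-space variables.

A linear network trained on one example fits a single number, and each layer receives a rank-one update. One might therefore expect its trajectories in the $(\Delta f,\lambda)$ plane to stay simple at every depth. We locate the depths at which this expectation fails. The order of the regimes is forced through three layers, and a weaker constraint persists through five. Six layers can draw any curve.

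**Our Contributions.** In Section 3, we show that under gradient flow $\log\lambda$ is convex in a rescaled time whenever $L\le3$. Sharpening is then never followed by reduction. This fails at $L=4$.

In Section 4, we prove an inequality between residual and sharpness that holds at every width when $L\le5$.

Section 5 contains the main results. For $L\ge6$, large width and small output multiplier, the initialization alone can produce (i) any positive continuous sharpness curve on a finite interval under gradient flow, to any uniform accuracy, and (ii) any finite sequence of pairs $(\Delta f_t,\lambda_t)$ with $\Delta f_t\neq0$ and $\lambda_t>0$ under gradient descent, exactly. By Section 4, six is the least depth at which either statement holds.

In Section 6, we deduce a tight lower bound on the number of variables needed to predict $T$ steps of training in this regime. We also treat the top Hessian eigenvalue.

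**Related Works.** The closest work is Kalra et al. (2025), which builds on the two-layer equations of Lewkowycz et al. (2020). Large-step dynamics of such factorizations is studied further by Moon (2026) and Hofmann (2026). Analyses of deeper linear networks usually assume unit width (Kreisler et al., 2023; Yoo et al., 2025) or aligned, balanced or small initial weights (Saxe et al., 2014; Marion & Chizat, 2024; Ghosh et al., 2025). At small initialization, successive loss plateaus are associated with increases in rank (Jacot et al., 2021). Our examples have arbitrarily many plateaus with a scalar target.

Wide random linear networks are described by two-time kernels or infinite systems of equations (Bordelon & Pehlevan, 2022; Chizat et al., 2022). Marcotte et al. (2025) and Tao (2026) study when gradient flow closes exactly in a given representation, such as the product matrix. Our lower bound allows any continuous variables and a nonzero error.

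Theorems stating that any curve is possible are known for GMRES (Greenbaum et al., 1996) and for generalization curves (Chen et al., 2021), where the problem instance is designed. Czarnecki et al. (2019) find arbitrary patterns in slices of a loss surface, but training need not follow those slices. We are not aware of an earlier theorem of this kind for training a linear network of fixed depth on one fixed example, or of either depth threshold.

We borrow two ideas. Rescaling weights acts like changing their learning rates (Yang & Hu, 2021; Kunin et al., 2024). Trajectories of gradient methods can be built with one new direction per step and specified through Gram matrices (Nemirovski & Yudin, 1983; Drori & Teboulle, 2014).

## 2 Notations and Preliminaries

**Model:** On one example $(\boldsymbol x,y)$, only the component of the first layer along $\boldsymbol x$ matters. A linear network of depth $L\ge2$ and width $n$ can therefore be written as

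$$f(\theta)=\gamma\,W_L\cdots W_1,\qquad W_1\in\mathbb R^{n\times1},\quad W_L\in\mathbb R^{1\times n},\tag{1}$$

with $n\times n$ middle layers and an output multiplier $\gamma>0$. The UV model is the case $L=2$. In Neural Tangent Parameterization (NTP), $\gamma=\|\boldsymbol x\|\,n^{-(L-1)/2}$, which tends to zero with width. Norms of vectors and matrices are Euclidean (Frobenius).

**Sharpness:** The residual is $\Delta f=f-y$, the loss is $\frac12\Delta f^2$, and $H$ is the loss Hessian. Since $f$ is affine in each weight,

$$\lambda:=\operatorname{Tr}H=\|\nabla f\|^2 .$$

This is also the neural tangent kernel, and it is the proxy for sharpness analyzed by Kalra et al. (2025). We call $\lambda$ the sharpness and write $\lambda^H$ for the top eigenvalue of $H$.

**Training:** Gradient descent (GD) is $\theta_{t+1}=\theta_t-\eta\,\Delta f_t\nabla f(\theta_t)$, and gradient flow (GF) is $d\theta/dt=-\Delta f\,\nabla f$. Under GF, $d\Delta f/dt=-\lambda\Delta f$, so the residual keeps its sign. After negating $W_L$ and $y$ if needed, we may assume $\Delta f<0$. With dots denoting derivatives in the time $\tau=\int_0^t|\Delta f|$, GF becomes

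$$\dot\theta=\nabla f(\theta),\qquad \dot f=\lambda.\tag{2}$$

**Scaling:** For $K>0$, the substitution

$$(\gamma,\theta)\mapsto(K^{L/2}\gamma,\;K^{-1/2}\theta)\tag{3}$$

preserves $f$ and multiplies $\lambda$ by $K$. It speeds up GF by the factor $K$, and it maps GD at rate $\eta$ to GD at rate $\eta/K$.

## 3 The Order of the Training Regimes

We first ask when reduction must come before sharpening. We use GF, so that no oscillation can be attributed to the step size.

**Result 1.** *Consider GF on the network (1).*

*(a) If $L\le3$, then $\log\lambda$ is convex in $\tau$ for every width and every non-stationary initialization. Hence $\lambda$ is first nonincreasing and then nondecreasing, and either phase may be absent.*

*(b) If $L\ge4$, $n\ge2$ and $y\ne0$, then for every $\gamma>0$ there is an initialization for which $\lambda$ has at least $n-1$ strict local maxima.*

The proofs are in Appendices A.1 and B.3. Under GF, the order seen in the UV model thus extends to exactly one more layer.

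## 4 A Constraint That Survives to Five Layers

Four- and five-layer networks can have many peaks, but they still obey a mean value inequality that involves the gradient at the two endpoints only.

**Result 2.** *If $L\le5$, then for every width, every $\gamma$ and all weights $\theta,\theta'$,*

$$|f(\theta')-f(\theta)|\le3\sqrt{\max\{\lambda(\theta),\lambda(\theta')\}}\;\|\theta'-\theta\|.\tag{4}$$

The proof is in Appendix A.2. Bounding distance by path length gives, for times $s<t$,

$$|\Delta f_t-\Delta f_s|\le3\sqrt{\max\{\lambda_s,\lambda_t\}}\times
\begin{cases}\displaystyle\int_s^t\lambda^{-1/2}\,|d\Delta f| &\text{(GF)},\\[3mm]
\displaystyle\eta\sum_{s\le k<t}|\Delta f_k|\sqrt{\lambda_k}&\text{(GD)}.\end{cases}\tag{5}$$

**Excluded Curves:** Suppose that $\lambda\ge\Lambda$ on an interval, with equality at both ends, and that 90% of the change in $\Delta f$ occurs while $\lambda\ge100\Lambda$. This describes a drop between two loss plateaus. The right side of (5) is then at most $3(0.1+0.09)=0.57$ times the left side. No GF trajectory with $L\le5$ follows such a curve, a sufficiently close one, or any rescaling of these by (3).

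For GD, (5) shows that the residual cannot change sign in a step for which $\eta\lambda_t$ and $\eta\lambda_{t+1}$ are both below $1/3$.

The proof of (4) orders the two points by the single number $\|W_2W_1\|$. At depth six it would also have to order them by $\|W_3W_2W_1\|$, and the two orders can disagree. The next section exploits this.

## 5 Arbitrary Sharpness Dynamics at Six Layers

Unbalanced weights can slow selected parts of a network almost to a halt. In Appendix B, we use this to show that networks with $L\ge6$ simulate, as $\gamma\to0$, the training of any *core model*

$$F(\xi,Y)=Q(\xi)+b(\xi)^TY\,a(\xi).\tag{6}$$

Here the vector $\xi$ and the matrix $Y$ are trained, $Q$ is any polynomial of degree at most two, and $a,b$ are any affine maps.

### 5.1 Gradient Flow

**Result 3.** *Let $L\ge6$, $f_0\ne y$ and $\delta>0$, and let $\lambda^*:[0,T]\to(0,\infty)$ be continuous. There are $n_0$ and $\gamma_0>0$ such that, for all $n\ge n_0$ and $\gamma\le\gamma_0$, some initialization with output $f_0$ has a GF trajectory satisfying*

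$$\max_{0\le t\le T}|\lambda(t)-\lambda^*(t)|<\delta .$$

Since $\Delta f(t)=\Delta f(0)\exp(-\int_0^t\lambda)$, every positive, continuous, nonincreasing loss curve on $[0,T]$ can also be approximated uniformly.

**Mechanism:** We take $b(\xi)$ to be a scalar clock $\beta\approx e^{-\tau}$. An entry of $Y$, coupled to a coordinate of $\xi$ with strength $s\beta$, holds that coordinate near zero until $\tau\approx\log s$. The coordinate is then released and contributes one pulse to $\lambda$. A weighted sum of such pulses draws the desired curve.

The difficulty is that the pulses push back on the clock, and the dynamics is strongly unstable. The total force on the clock vanishes exactly when $\|Y\|$ is constant. We therefore mix two kinds of pulses, one that supplies almost all of $\lambda$ and one that keeps $\|Y\|$ constant. This gives an exact solution with a continuum of pulses, which a contraction argument transfers to finite width. The proof is in Appendix C.

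### 5.2 Gradient Descent

With finite steps, the residual and the sharpness can be prescribed independently and exactly.

**Result 4.** *Let $L\ge6$, $\eta>0$ and $y\in\mathbb R$. Let $r_0,\dots,r_T$ be nonzero and $\ell_0,\dots,\ell_T$ positive. There is $\gamma_0>0$ such that, for all $n\ge3T+4$ and $\gamma\le\gamma_0$, GD from some initialization satisfies*

$$\Delta f_t=r_t,\qquad\lambda_t=\ell_t\qquad(0\le t\le T).$$

The proof is in Appendix D. For any prescribed number of steps, the loss can thus decrease monotonically with $\eta\lambda=100$, or grow with $\eta\lambda=0.01$.

**The Role of Parameterization:** Results 3 and 4 apply as stated to all sufficiently wide NTP networks. For a fixed multiplier such as $\gamma=1$, the scaling (3) gives the same conclusions up to a change of units. GF then approximates $K\lambda^*(Kt)$ within $K\delta$ for all large $K$. GD realizes any prescribed admissible pairs $(\Delta f_t,\eta\lambda_t)$ for all small $\eta$.

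Some condition on $\gamma$ is necessary, because all weights satisfy

$$\lambda\ge L\,\gamma^{2/L}|f|^{2-2/L}\tag{7}$$

(Appendix A.3). For $L=2$, this inequality describes the forbidden region of Kalra et al. (2025).

## 6 Implications for Closure and Sharpness Proxies

**Closure:** A closed system in $m$ variables predicts the whole trajectory from $m$ functions of the initial weights. The UV model needs two. At depth six, nothing improves on storing the trajectory itself.

**Corollary 6.1.** *Fix $L\ge6$, $\eta>0$, $y$, $T$ and an error $\mathcal E\ge0$. Let $n\ge3T+4$, and let $\gamma$ be below a positive threshold that does not depend on $n$. Suppose that a continuous map $\Sigma$ from the weights to $\mathbb R^m$ and an arbitrary map $\Psi$ satisfy*

$$\big\|\Psi(\Sigma(\theta_0))-(\Delta f_t,\lambda_t)_{0\le t\le T}\big\|\le\mathcal E$$

*for GD from every $\theta_0$. Then $m\ge2T+2$.*

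The proof is in Appendix D. The bound is attained by taking $\Sigma$ to be the trajectory. For NTP networks with $L\ge6$, no closure valid for all initializations has a size independent of width.

**Weight Norm:** Euler's identity and (2) give $d\|\theta\|^2/d\tau=2Lf$. If we take $f_0=0<y$ in Result 3, the weight norm increases throughout training while $\lambda$ follows an arbitrary curve. The correlation between the two that Kalra et al. (2025) observe therefore depends on the initialization.

**Top Eigenvalue:** The residual term of the Hessian is large in our constructions, so $\lambda^H$ need not track $\lambda$. Its shape is arbitrary too, by a simpler argument (Appendix E). We do not claim that six is the least depth for this statement.

**Result 5.** *Let $L\ge6$, $y\in\mathbb R$ and $\delta>0$, and let $\chi:[0,T]\to(0,\infty)$ be continuous. There are $n$ and $K>0$ such that, for all sufficiently small $\gamma$, some GF trajectory satisfies $|\lambda^H(t)/K-\chi(t)|<\delta$ on $[0,T]$.*

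## 7 Discussion

We have determined how far two initialization-free features of the UV model extend in depth. Reduction precedes sharpening under GF through three layers. The shape of the training curve remains constrained through five. From six layers on, an explanation of the observed regimes must use properties of the initialization, even for a linear network and one example.

Our constructions have limitations. They use widely separated weight scales and can be very sensitive to perturbations. The approximation in Result 3 holds on an open set of initializations, but that set may have negligible Gaussian measure, so there is no conflict with the experiments of Kalra et al. (2025). The horizons are finite, and we give no quantitative width bound in Result 3. It remains open how large the width and the imbalance must be to produce a curve of given complexity.

## References

- Bordelon, B., Pehlevan, C. (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653.
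- Chen, L., Min, Y., Belkin, M., Karbasi, A. (2021). Multiple descent: design your own generalization curve. NeurIPS.
- Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. (2022). Infinite-width limit of deep linear neural networks. arXiv:2211.16980.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., Talwalkar, A. (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Czarnecki, W., Osindero, S., Pascanu, R., Jaderberg, M. (2019). A deep neural network's loss surface contains every low-dimensional pattern. Preprint.
- DeVore, R., Howard, R., Micchelli, C. (1989). Optimal nonlinear approximation. Manuscripta Math. 63.
- Drori, Y., Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. 145.
- Ghosh, A., Kwon, S. M., Wang, R., Ravishankar, S., Qu, Q. (2025). Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.
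- Greenbaum, A., Pták, V., Strakoš, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. 17.
- Hofmann, T. (2026). The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993.
- Jacot, A., Ged, F., Şimşek, B., Hongler, C., Gabriel, F. (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- Kalra, D. S., Barkeshli, M. (2023). Phase diagram of early training dynamics in deep neural networks. NeurIPS.
- Kalra, D. S., He, T., Barkeshli, M. (2025). Universal sharpness dynamics in neural network training: fixed point analysis, edge of stability, and route to chaos. ICLR. arXiv:2311.02076.
- Kreisler, I., Nacson, M. S., Soudry, D., Carmon, Y. (2023). Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. arXiv:2305.13064.
- Kunin, D., et al. (2024). Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. arXiv:2406.06158.
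- Lewkowycz, A., Bahri, Y., Dyer, E., Sohl-Dickstein, J., Gur-Ari, G. (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- Marcotte, S., Peyré, G., Gribonval, R. (2025). Intrinsic training dynamics of deep neural networks. Preprint.
- Marion, P., Chizat, L. (2024). Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456.
- Moon, J. (2026). State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Tao, S. (2026). When parameter gradient flows close in representation space. arXiv:2610.27474.
- Yang, G., Hu, E. (2021). Tensor programs IV: feature learning in infinite-width neural networks. ICML.
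- Yoo, G., Song, M., Yun, C. (2025). Understanding sharpness dynamics in NN training with a minimalist example. ICML. arXiv:2506.06940.

## A Constraints Valid for All Initializations

Write $W_{<k}=W_{k-1}\cdots W_1$ and $W_{>k}=W_L\cdots W_{k+1}$, with empty products equal to $1$. These are a column and a row. Hence

$$g_k:=\|\nabla_{W_k}f\|=\gamma\|W_{<k}\|\|W_{>k}\|,\qquad\lambda=\sum_kg_k^2,\qquad|f|\le g_k\|W_k\|.$$

### A.1 Proof of Result 1(a)

Let $g=\nabla f$. Differentiating along (2) gives

$$\dot\lambda=2g^T\nabla^2f\,g,\qquad\ddot\lambda=4\|\nabla^2f\,g\|^2+2\nabla^3f(g,g,g).$$

For $L=2$ the last term vanishes. For $L=3$, write $f=\gamma v^TWu$. Then $\dot W=\gamma vu^T$ and $u^T\dot u=v^T\dot v=f$, so

$$\nabla^3f(g,g,g)=6\gamma\,\dot v^T\dot W\dot u=6\gamma^2f^2\ge0 .$$

In both cases, Cauchy–Schwarz gives $\lambda\ddot\lambda\ge4\|g\|^2\|\nabla^2f\,g\|^2\ge\dot\lambda^2$. A non-stationary trajectory has $\lambda>0$, so $\log\lambda$ is convex. ∎

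### A.2 Proof of Result 2

Primes refer to $\theta'$, and $G^2=\max\{\lambda,\lambda'\}$. Suppose first that, for $k=1$ or $k=L$, one of $\|W_k\|,\|W_k'\|$ is at least twice the other. Then

$$|f'-f|\le G(\|W_k\|+\|W_k'\|)\le3G\|W_k'-W_k\|,$$

which implies (4).

Otherwise, both pairs of norms agree within a factor of two. If $L=5$, we exchange $\theta$ and $\theta'$ if necessary so that $\|W'_{<3}\|\le\|W_{<3}\|$. Telescoping gives

$$f'-f=\gamma\sum_kW_{>k}(W_k'-W_k)W'_{<k}.$$

Let $m_k=\gamma\|W_{>k}\|\|W'_{<k}\|$. For $k\le L-2$ we have $\|W'_{<k}\|\le2\|W_{<k}\|$, so $m_k\le2g_k$. For $k\ge L-1$ we have $\|W_{>k}\|\le2\|W'_{>k}\|$, so $m_k\le2g_k'$. Thus $\sum_km_k^2\le8G^2$, and Cauchy–Schwarz gives (4). ∎

### A.3 Proof of (7)

For $1\le k<L$ we have $|f|\le\gamma\|W_{>k}\|\|W_{<k+1}\|$. Multiplying these inequalities gives $\prod_kg_k\ge\gamma|f|^{L-1}$. The AM–GM inequality applied to the $g_k^2$ yields (7). ∎

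## B Simulating Small Models in a Linear Network

### B.1 Freezing weights

Consider a product $\tilde f(\tilde\theta)=\tilde W_L\cdots\tilde W_1$ with hidden widths at most $n_0$. Assign an integer *height* to every unit. We require that the input has height $0$, the output has height $d>0$, and no unit is higher than any unit in the next layer. Let $d_i\ge0$ be the rise in height along weight $i$. The weight is *active* if $d_i=0$ and *frozen* otherwise.

**Lemma B.1.** *Let $\varepsilon=\gamma^{1/d}$. Initialize (1) at $\theta_i=\varepsilon^{-d_i}\tilde\theta_i$, padded to width $n\ge n_0$ with units whose incoming and outgoing weights are zero. Then the initial output is $\tilde f(\tilde\theta)$, and the trajectory of $(f,\lambda)$ does not depend on $n$. As $\gamma\to0$, it converges to the trajectory of $(\tilde f,\|\nabla_{\rm active}\tilde f\|^2)$ obtained by training only the active weights.*

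*For finitely many GD steps, convergence is uniform on compact sets of initial $\tilde\theta$. For the flow (2), it is uniform on every compact interval on which the limiting solution exists.*

*Proof.* Weights touching a padding unit have zero gradient and stay zero. The rises along any input–output path sum to $d$, so $f(\theta)=\tilde f(\tilde\theta)$ and $\partial f/\partial\theta_i=\varepsilon^{d_i}\partial_i\tilde f$. In the coordinates $\tilde\theta$, the vector field $\nabla f$ has components $\varepsilon^{2d_i}\partial_i\tilde f$, and $\lambda=\sum_i\varepsilon^{2d_i}(\partial_i\tilde f)^2$. These are polynomials in $(\varepsilon,\tilde\theta)$, and at $\varepsilon=0$ they describe training of the active weights alone. Continuous dependence on parameters completes the proof. ∎

If some layer is entirely frozen, the depth can be increased without changing the limit. Insert an identity layer just before it, place the new units one above the highest preceding unit, and raise all later heights by one. It therefore suffices to give the constructions below at depths six and four.

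### B.2 The core model

**Lemma B.2.** *Let $L\ge6$. For every core model (6) and every initial point, there are heights and weights $\tilde\theta$ for which the limit in Lemma B.1 is the training trajectory of $(F,\|\nabla F\|^2)$. One can take $n_0=\dim\xi+1+2\max\{\dim a,\dim b\}$, with $\tilde\theta$ depending continuously on $Q,a,b$ and the initial point.*

*Proof.* With $\hat\xi=(1,\xi/\sqrt2)$, write $a(\xi)=A\hat\xi$, $b(\xi)=\sqrt2B\hat\xi$ and $Q(\xi)=\hat\xi^TM\hat\xi$, where $M$ is symmetric. Use the following layers, in which semicolons stack blocks vertically.

| Layer | $\tilde W_k$ | Heights of its output blocks |
|---|---|---|
| 1 | $(1;\,u)$ | $1,\ 0$ |
| 2 | $(A;\,B;\,M)$ | $3,\ 2,\ 2$ |
| 3 | $\operatorname{diag}(Y_1,I,I)$ | $3,\ 5,\ 4$ |
| 4 | $\operatorname{diag}(I,Y_2^T,I)$ | $6,\ 5,\ 6$ |
| 5 | $(B^T\ \ A^T\ \ I)$ | $7$ for the first unit, $8$ for the rest |
| 6 | $(1\ \ v^T)$ | $8$ |

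The active weights are exactly the entries of $u,Y_1,Y_2,v$, and

$$\tilde f=(1\ \ v^T)\,\big(B^TY_1A+A^TY_2^TB+M\big)\,(1;\,u).$$

The exchange $(u,Y_1)\leftrightarrow(v,Y_2)$ is a linear isometry that preserves $\tilde f$. On its fixed subspace, the active gradient is therefore tangent to that subspace. The formulas $u=v=\xi/\sqrt2$ and $Y_1=Y_2=Y/\sqrt2$ parameterize the subspace isometrically, and there $\tilde f=F(\xi,Y)$. ∎

### B.3 Proof of Result 1(b)

Let $m=n-1$ and take

$$\tilde W_1=u\in\mathbb R,\quad\tilde W_2=(1;\,x),\quad\tilde W_3=\operatorname{diag}(c,-\sigma_1,\dots,-\sigma_m),\quad\tilde W_4=(1\ \ w^T).$$

Give the output blocks of these layers the heights $0$; $(1,0)$; $(2,3)$; $3$. The active weights are $u,x,w$, and $\tilde f=uh$ with $h=c-\sum_j\sigma_jx_jw_j$.

On the invariant set $x=w$, use the time $s$ defined by $ds=2u\,d\tau$. Then $(x_j^2)'=-\sigma_jx_j^2$ and $(u^2)'=h$. With $\sigma_j=N^j$ and $c$ large, one solution for $s>0$ has $u>0$ and

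$$h(s)=c-\sum_{j=1}^m50^j\sigma_j^{-1}e^{-\sigma_js},\qquad u^2=\int_0^sh,\qquad\lambda=h^2+2u^2h'.$$

Hence $\lambda'=4hh'+2u^2h''$, and

$$\lim_{c\to\infty}\frac{\lambda'(s)}{2c}=\sum_j50^j(2-\sigma_js)e^{-\sigma_js}.$$

At $s=z/\sigma_j$, this sum tends to $50^j(2-z)e^{-z}+2\sum_{i<j}50^i$ as $N\to\infty$. That value is positive at $z=1$. It is negative at $z=3$, because $e^{-3}>2/49$.

Choose $N>3$ large and then $c$ large. On each of the $m$ disjoint intervals $[1/\sigma_j,3/\sigma_j]$, some interior value of $\lambda$ exceeds both endpoint values. Start the flow at $s=1/\sigma_m$. By Lemma B.1, the full network has $m$ local maxima for small $\gamma$. They are strict because $\lambda$ is analytic and nonconstant. The scaling (3) transfers the example to every $\gamma$.

Finally, we may assume $y>0$. By homogeneity, multiplying all weights by a positive constant only rescales $\tau$, $f$ and $\lambda$. A small constant ensures $f<y$ on the whole segment, so GF traverses it in finite time. ∎

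## C Proof of Result 3

### C.1 Reduction to the core model

Assume $f_0<y$, and extend $\lambda^*$ by a constant to $[0,T+1]$. Define

$$\tau^*(t)=(y-f_0)\int_0^te^{-\int_0^r\lambda^*}dr,\qquad S=\tau^*(T+1),\qquad\Lambda^*(\tau^*(t))=\lambda^*(t).$$

It suffices to approximate $\Lambda^*$ uniformly on $[0,S]$ by the sharpness of solutions of (2) with initial output $f_0$. Indeed, the GF time change solves $d\tau/dt=y-f_0-\int_0^\tau\lambda$, and $\tau^*$ solves the same equation with $\Lambda^*$ in place of $\lambda$. Grönwall's inequality then gives $\tau\to\tau^*$, and hence $\lambda\to\lambda^*$, uniformly on $[0,T]$.

By Lemmas B.1 and B.2, we may work with solutions of $\dot z=\nabla F(z)$ for core models $F$. The constant term of $Q$ sets the initial output. By Fejér's theorem applied to an even periodic extension, we may replace $\Lambda^*$ by a trigonometric polynomial $P$ that is positive on $\mathbb R$.

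If $z(\tau)$ is a solution for $F$, then $z(R\tau)/R$ is a solution for the core model $F(R\,\cdot)/R$, with sharpness $\lambda(R\tau)$. It therefore remains to prove the following.

**Claim.** *For every $\delta>0$, there are $R>0$ and a core solution with $|\lambda(\tau)-P(\tau/R)|<\delta$ on $[0,RS]$.*

### C.2 A single pulse

For $0<\sigma\le1$, put $\kappa=e^{-\tau}$ and $\varphi(\omega)=(1+\omega^2)^{-1-\sigma/2}$. Define

$$q_\sigma(\tau)=\int_0^\infty\sin(\kappa\omega)\varphi(\omega)\,d\omega,\qquad p_\sigma(\tau)=-\int_0^\infty\omega\cos(\kappa\omega)\varphi(\omega)\,d\omega,$$

and set $E_\sigma=\dot p_\sigma^2+\dot q_\sigma^2$ and $D_\sigma=q_\sigma^2$.

**Lemma C.1.** *The pair $(p,q)=(p_\sigma,q_\sigma)$ is a bounded solution of*

$$\dot p=-1-\sigma p+\kappa q,\qquad\dot q=\kappa p.\tag{8}$$

*As $\tau\to-\infty$, each of $p,q,\dot p,\dot q$ is $O(1/\kappa)$. Moreover,*

$$\int_{\mathbb R}E_\sigma=\frac1{2\sigma},\qquad0<\int_{\mathbb R}D_\sigma\le11 .$$

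*Proof.* Both $\varphi$ and $\omega\varphi$ are integrable. This gives boundedness and $\dot q=\kappa p$.

To differentiate $p$, first substitute $r=\kappa\omega$. The integrand and its $\kappa$-derivative are then $O(r^{-1-\sigma})$ at infinity, locally uniformly in $\kappa$. Using $(1+\omega^2)\varphi'=-(2+\sigma)\omega\varphi$, we obtain

$$\dot p=-\int_0^\infty\cos(\kappa\omega)(2\omega\varphi+\omega^2\varphi')\,d\omega=-\sigma p+\int_0^\infty\cos(\kappa\omega)\varphi'\,d\omega .$$

Integration by parts shows that the last integral is $\kappa q-1$, which proves (8).

That integral has absolute value at most $1$, so $|q|\le2/\kappa$. Further integration by parts gives $\kappa q-1=O(1/\kappa)$ and $p=O(1/\kappa^2)$. Together with (8), these give the stated decay.

The bound $|\sin r|\le\sqrt r$ yields $|q|\le\sqrt\kappa\int_0^\infty\sqrt\omega\,(1+\omega^2)^{-1}d\omega\le3\sqrt\kappa$. Hence

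$$\int_{\mathbb R}D_\sigma\,d\tau\le\int_0^19\,d\kappa+\int_1^\infty4\kappa^{-3}d\kappa=11 .$$

The integral is positive because $\kappa q\to1$ as $\kappa\to\infty$.

Finally, (8) shows that $E_\sigma$ is the derivative of $-p-\frac\sigma2p^2+\kappa pq+\frac12q^2$. This expression tends to $0$ as $\tau\to-\infty$. It tends to $1/(2\sigma)$ as $\tau\to+\infty$, where $(p,q)\to(-1/\sigma,0)$. ∎

### C.3 Mixing two kinds of pulses

**Lemma C.2.** *There are $\sigma_0\in(0,1)$, $R>0$ and positive trigonometric polynomials $\rho_{\sigma_0},\rho_1$ such that, with sums over $\sigma\in\{\sigma_0,1\}$,*

$$\sum_\sigma\rho_\sigma*D_\sigma\ \text{ is constant},\qquad\Big\|\sum_\sigma\rho_\sigma*E_\sigma-P(\cdot/R)\Big\|_\infty<\frac\delta2.\tag{9}$$

*Proof.* Set $\rho_{\sigma_0}=2\sigma_0P(\cdot/R)$ and $c=22\sigma_0\|P\|_\infty$. By Lemma C.1, $\rho_{\sigma_0}*E_{\sigma_0}-P(\cdot/R)\to0$ uniformly as $R\to\infty$. Also, $\psi=2c-\rho_{\sigma_0}*D_{\sigma_0}$ takes values in $[c,2c]$.

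The function $\psi$ is a trigonometric polynomial with a bounded number of terms, bounded coefficients and frequencies $O(1/R)$. The Fourier transform $\hat D_1$ is continuous, with $\hat D_1(0)=\int D_1>0$. For large $R$, define $\rho_1$ by dividing each coefficient of $\psi$ by the value of $\hat D_1$ at its frequency. Then $\rho_1$ is real and $\rho_1*D_1=\psi$, which gives the first statement in (9).

As $R\to\infty$, we have $\rho_1=\psi/\hat D_1(0)+o(1)$ uniformly. Thus $\rho_1>0$ for large $R$, and $0\le\rho_1*E_1\le c/\hat D_1(0)+o(1)$. Choose $\sigma_0$ so that $c/\hat D_1(0)<\delta/4$, and then choose $R$ large. ∎

Fix these choices and let $I=[0,RS]$. Constants $C$ below may depend on all of them. Function norms are taken on $I$, with $\|\beta\|_{C^1}=\|\beta\|_\infty+\|\dot\beta\|_\infty$.

### C.4 Pulses driven by a perturbed clock

Let $\beta_*(\tau)=e^{-\tau}$. Let $\mathcal U$ be the closed ball in $C^1(I)$ with center $\beta_*$ and radius $c_0=\frac12e^{-RS}$, so that every $\beta\in\mathcal U$ satisfies $\beta\ge c_0$. For $s>0$ and $\sigma\in\{\sigma_0,1\}$, consider

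$$\dot p=-1-\sigma p+s\beta q,\qquad\dot q=s\beta p.\tag{10}$$

When $\beta=\beta_*$, the translated pulse $(p_\sigma,q_\sigma)(\tau-\log s)$ is a solution.

**Lemma C.3.** *For each $s>0$ and $\beta\in\mathcal U$, one can choose a solution of (10) on $I$, equal to the translated pulse when $\beta=\beta_*$, with the following property. The functions $h_{\sigma,s}[\beta]=spq$ and $E_{\sigma,s}[\beta]=\dot p^2+\dot q^2$ satisfy*

$$\|h_{\sigma,s}[\beta]\|_{C^1}\le C\min\{s,1/s\},$$

$$\|h_{\sigma,s}[\beta]-h_{\sigma,s}[\bar\beta]\|_{C^1}+\|E_{\sigma,s}[\beta]-E_{\sigma,s}[\bar\beta]\|_\infty\le C\min\{s,1/s\}\,\|\beta-\bar\beta\|_{C^1},$$

*with $C$ independent of $s$ and of $\beta,\bar\beta\in\mathcal U$.*

*Proof.* With $z=(p,q)$, write (10) as

$$\dot z=(s\beta J+V)z-\mathbf e,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad V=\begin{pmatrix}-\sigma&0\\0&0\end{pmatrix},\quad\mathbf e=\begin{pmatrix}1\\0\end{pmatrix}.$$

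*Large $s$.* The matrix $\beta J+V/s$ has determinant $-\beta^2$. For $s\ge1$, its inverse $X$ is therefore bounded and Lipschitz in $\beta$, uniformly in $s$. Change variables by $z=X(w+\mathbf e)/s$, so that $w$ is the right side of the equation for $z$. Then $\dot z=w$ holds if and only if

$$\dot w=s\beta Jw+k,\qquad k=Vw+\dot\beta JX(w+\mathbf e).\tag{11}$$

In an orthonormal eigenbasis of $J$, this reads $\dot w_\pm=\pm s\beta w_\pm+k_\pm$. As in the Lyapunov–Perron method, we prescribe $w_-(0)$ and $w_+(RS)$. We give them the values they have for the translated pulse, which are at most $C/s$ in absolute value by Lemma C.1.

For any given forcing $k$, integrating $w_-$ forward and $w_+$ backward yields

$$\|w_\pm\|_\infty\le|\text{boundary value}|+\frac{\|k_\pm\|_\infty}{c_0s}.\tag{12}$$

The forcing in (11) is affine in $w$ with uniformly bounded coefficients. Hence, for $s$ above some $s_0$, the contraction principle gives a unique solution, and $\|w\|_\infty\le C/s$. By uniqueness, it corresponds to the translated pulse when $\beta=\beta_*$.

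Let bars refer to $\bar\beta$. The difference $w-\bar w$ has zero boundary values. It solves the homogeneous linear part of (11) with the additional forcing

$$s(\beta-\bar\beta)J\bar w+(\dot\beta JX-\dot{\bar\beta}J\bar X)(\bar w+\mathbf e),$$

whose sup norm is at most $C\|\beta-\bar\beta\|_{C^1}$. By (12), $\|w-\bar w\|_\infty\le(C/s)\|\beta-\bar\beta\|_{C^1}$.

Thus $z$ and $\dot z$ have both size and Lipschitz constant at most $C/s$. The required bounds on $spq$, its derivative $s(\dot pq+p\dot q)$, and $\|\dot z\|^2$ follow.

*Bounded $s$.* For $s\le s_0$, use the initial value of the translated pulse at $\tau=0$. By Grönwall's inequality, $z$ and $\dot z$ are uniformly bounded. Their Lipschitz constants are at most $Cs$, because $\beta$ enters only through $s\beta$. The bounds follow again. ∎

### C.5 Finitely many pulses

Put $s=e^r$. Approximate the measures $\rho_\sigma(r)\,dr$ by Riemann sums on $[-r_0,r_0]$ with uniform mesh at most $1$. This produces a finite family $(\sigma_j,s_j,m_j)$ with weights $m_j>0$. Define

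$$h[\beta]=\sum_jm_jh_{\sigma_j,s_j}[\beta],\qquad E[\beta]=\sum_jm_jE_{\sigma_j,s_j}[\beta].$$

The $\rho_\sigma$ are bounded, and $\min\{s,1/s\}=e^{-|r|}$. By Lemma C.3, the maps $h:\mathcal U\to C^1(I)$ and $E:\mathcal U\to C(I)$ have a Lipschitz constant $C_1$ that does not depend on $r_0$ or the mesh.

By (8), $\beta_*(\tau)\,h_{\sigma,e^r}[\beta_*](\tau)=\frac12\dot D_\sigma(\tau-r)$. Thus $h[\beta_*]$ is a Riemann sum for

$$\frac1{2\beta_*}\,\frac d{d\tau}\sum_\sigma\rho_\sigma*D_\sigma,$$

which vanishes by (9). The integrand is continuous in $r$ with values in $C^1(I)$, and its norm is $O(e^{-|r|})$. Likewise, $E[\beta_*]$ is a Riemann sum for $\sum_\sigma\rho_\sigma*E_\sigma$, whose tails are uniformly small on $I$ because $E_\sigma$ is integrable.

Taking $r_0$ large and then the mesh small, we obtain a sequence of finite families along which

$$\|h[\beta_*]\|_{C^1}\to0,\qquad\Big\|E[\beta_*]-\sum_\sigma\rho_\sigma*E_\sigma\Big\|_\infty\to0.\tag{13}$$

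### C.6 Generating the clock

For positive numbers $\mu_{-1},\dots,\mu_N$ to be chosen, consider

$$F=\sum_j\Big(-\sqrt{m_j}\,\xi_j-\frac{\sigma_j}2\xi_j^2\Big)+\sum_{k=-1}^N\frac k2\zeta_k^2+\Big(\sum_{k=-1}^N\sqrt{\mu_k}\,\zeta_k\Big)\sum_js_jY_j\xi_j .$$

This is a core model with vector variable $(\xi,\zeta)$, scalar $b$ and a single row $Y$. Substitute $(\xi_j,Y_j)=\sqrt{m_j}(p_j,q_j)$ and $\beta_k=\sqrt{\mu_k}\zeta_k$, and put $\beta=\sum_k\beta_k$. The flow consists of (10) for each $j$, together with

$$\dot\beta_k=k\beta_k+\mu_k\sum_jm_js_jp_jq_j .\tag{14}$$

Its sharpness is $\lambda=\sum_jm_j(\dot p_j^2+\dot q_j^2)+\sum_k\dot\beta_k^2/\mu_k$.

**Choice of Parameters:** Let $(G_kg)(\tau)=\int_0^\tau e^{k(\tau-r)}g(r)\,dr$, a bounded operator from $C(I)$ to $C^1(I)$. Let $\Pi$ be the Bernstein approximation of degree $N$ in the variable $e^\tau$. It is a bounded linear map into the span of $1,e^\tau,\dots,e^{N\tau}$, and it satisfies the standard estimate $\|g-\Pi g\|_\infty\le CN^{-1/2}\|g\|_{C^1}$.

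Set $\mu_{-1}=4/\delta$. Choose $N$ large, and then $\mu_0,\dots,\mu_N$ small, so that

$$\mathcal G=\mu_{-1}G_{-1}(\mathrm{Id}-\Pi)+\sum_{k=0}^N\mu_kG_k$$

has norm at most $1/(2C_1)$ on $C^1(I)$. These choices do not depend on the finite family.

**An Exact Solution:** The map $\beta\mapsto\beta_*+\mathcal Gh[\beta]$ has Lipschitz constant at most $1/2$. Far enough along the sequence (13), it maps $\mathcal U$ into itself. Its fixed point satisfies $\|\beta-\beta_*\|_{C^1}\le\|h[\beta_*]\|_{C^1}/C_1$. Hence $\beta\to\beta_*$ and $h:=h[\beta]\to0$ in $C^1(I)$.

For $k\ge0$ we have $G_{-1}e^{k\tau}=(e^{k\tau}-e^{-\tau})/(k+1)$. Therefore

$$\beta_*-\mu_{-1}G_{-1}\Pi h=\sum_{k=-1}^N\alpha_ke^{k\tau},$$

where $\alpha_{-1}\to1$ and all other $\alpha_k\to0$. Define $\beta_k=\alpha_ke^{k\tau}+\mu_kG_kh$. The fixed point equation says precisely that $\sum_k\beta_k=\beta$, and each $\beta_k$ solves (14). Together with the solutions from Lemma C.3, this is an exact trajectory of the finite core model on $I$.

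Along the sequence, $\dot\beta_{-1}\to-e^{-\tau}$ and all other $\dot\beta_k\to0$ uniformly. By (13) and the Lipschitz bound on $E$,

$$\lambda\to\sum_\sigma\rho_\sigma*E_\sigma+\frac\delta4e^{-2\tau}\qquad\text{uniformly on }I.$$

By (9), the limit is within $3\delta/4$ of $P(\cdot/R)$. This proves the Claim and Result 3. ∎

## D Proofs of Result 4 and Corollary 6.1

**A Core Model with the Prescribed Trajectory:** Put $\alpha_t=-\eta r_t$, $f_t=y+r_t$ and $c_t=\ell_t/2$. Let $\mathbf e_0,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^{T+1}$. The points

$$\xi_t=\sum_{k<t}\alpha_k\sqrt{c_k}\,\mathbf e_k\qquad(0\le t\le T+1)$$

form an affine basis. Affine maps can be prescribed freely on these points, and bi-affine forms on pairs of them.

For $\nu>0$, define a symmetric matrix $\Gamma$ by

$$\Gamma_{tt}=\nu^{-t}c_t,\qquad\Gamma_{st}=\nu^{-s}\Big(\frac{2(f_t-f_s)}{\alpha_s}-c_s\Big)\quad(0\le s<t\le T).$$

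As $\nu\to0$, the congruent matrix $(\nu^{(s+t)/2}\Gamma_{st})$ tends to $\operatorname{diag}(c_t)$. Fix $\nu$ so small that $\Gamma$ is positive definite.

Set $a_t=\Gamma^{1/2}\mathbf e_t$ and $b_t=\nu^{t/2}\mathbf e_t$ for $t\le T$, and $a_{T+1}=b_{T+1}=0$. Define $a,b$ by $a(\xi_t)=a_t$ and $b(\xi_t)=b_t$. Let $Q(\xi)=\mathcal Q(\xi,\xi)$, where the symmetric bi-affine form $\mathcal Q$ is given by $\mathcal Q(\xi_{T+1},\xi_{T+1})=0$ and

$$\mathcal Q(\xi_t,\xi_t)=f_t\quad(t\le T),\qquad\mathcal Q(\xi_s,\xi_t)=f_s+\tfrac12\alpha_sc_s\quad(s<t\le T+1).$$

Put $Y_t=\sum_{k<t}\alpha_kb_ka_k^T$. We check that $(\xi_t,Y_t)$ is the GD trajectory. We have $F(\xi,Y_t)=\Phi_t(\xi,\xi)$ for the symmetric bi-affine form

$$\Phi_t(\xi,\xi')=\mathcal Q(\xi,\xi')+\tfrac12\big[b(\xi)^TY_ta(\xi')+b(\xi')^TY_ta(\xi)\big].$$

Fix $t\le T$. The row $b_s^TY_t$ equals $\alpha_s\nu^sa_s^T$ for $s<t$ and vanishes for $s\ge t$. Consequently,

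$$\Phi_t(\xi_s,\xi_t)=\begin{cases}f_t,&s\le t,\\ f_t+\frac12\alpha_tc_t,&s>t.\end{cases}$$

Thus $F(\xi_t,Y_t)=f_t$, and for every $s\le T+1$,

$$\nabla_\xi F(\xi_t,Y_t)\cdot(\xi_s-\xi_t)=2\big[\Phi_t(\xi_s,\xi_t)-f_t\big]=\sqrt{c_t}\,\mathbf e_t\cdot(\xi_s-\xi_t).$$

The differences $\xi_s-\xi_t$ span $\mathbb R^{T+1}$, so $\nabla_\xi F=\sqrt{c_t}\,\mathbf e_t$. Also $\nabla_YF=b_ta_t^T$, whose squared norm is $c_t$. The residual is therefore $r_t$, the sharpness is $2c_t=\ell_t$, and the GD step leads to $(\xi_{t+1},Y_{t+1})$.

**Exactness in the Full Network:** Lemma B.2 applies with $n_0=3T+4$. Let $z^*\in\mathbb R^{2T+2}$ list the prescribed values. Take a closed ball $\mathcal B$ of radius $\varrho$ around $z^*$ on which all residuals are nonzero and all sharpness values are positive.

By compactness, one value of $\nu$ works throughout $\mathcal B$, and the construction is then continuous in the target $z\in\mathcal B$. Let $\mathcal T_\gamma(z)$ be the trajectory of the full network built for $z$. The map $\mathcal T_\gamma$ is continuous, and by Lemma B.1 it converges uniformly to the identity as $\gamma\to0$.

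For small $\gamma$, the map $z\mapsto z^*+z-\mathcal T_\gamma(z)$ thus sends $\mathcal B$ into itself. Brouwer's theorem gives $z$ with $\mathcal T_\gamma(z)=z^*$. This proves Result 4. ∎

**The Lower Bound:** We use the Borsuk–Ulam argument for nonlinear widths (DeVore et al., 1989). Take $\mathcal B$ of radius $\mathcal E+2$ inside the positive orthant, and take $\gamma$ so small that $\|\mathcal T_\gamma(z)-z\|\le1$ on $\mathcal B$. Applying $\Sigma$ to the initialization built for $z$ gives a continuous map from the $(2T+1)$-dimensional sphere $\partial\mathcal B$ to $\mathbb R^m$.

If $m\le2T+1$, two antipodal points have the same image and hence the same prediction. Their trajectories are at least $2\mathcal E+2$ apart, so they cannot both lie within $\mathcal E$ of that prediction. This proves Corollary 6.1. ∎

## E Proof of Result 5

Choose a polynomial $\pi(x)=\sum_{k=0}^m\pi_kx^k$ such that $e^{-t}\pi(\exp(1-e^{-t}))$ is within $\delta/2$ of $\chi(t)$ on $[0,T]$. For $\nu,K>0$, consider the core model with scalar $Y$,

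$$F=y-1+\xi_0+\sum_{k=1}^m\frac k2\xi_k^2+\zeta\,Y\,a(\xi),\qquad a(\xi)=K\Big(\pi_0+\nu^{-1}\sum_{k=1}^m\pi_k\xi_k\Big).$$

Start from $\xi_0=\zeta=Y=0$ and $\xi_k=\nu$ for $k\ge1$. Then $\zeta=Y=0$ for all time, $\xi_0=\tau$ and $\xi_k=\nu e^{k\tau}$. In particular $a=K\pi(e^\tau)$. The trajectory does not depend on $K$. As $\nu\to0$, we have $\tau(t)\to1-e^{-t}$ and $|\Delta f(t)|\to e^{-t}$ uniformly on $[0,T]$.

In the active weights of Lemma B.2, the cubic term contributes two disjoint blocks $\Delta f\begin{pmatrix}0&a\\a&0\end{pmatrix}$ to the loss Hessian. All other contributions are independent of $K$. The top eigenvalue divided by $K$ therefore converges uniformly to $|\Delta f\,\pi(e^\tau)|$ as $K\to\infty$. Fix $\nu$ small and then $K$ large, so that this ratio is within $3\delta/4$ of $\chi$.

Take $n=n_0$. Assign the padding units in the five hidden layers the heights $1,2,4,6,7$, so that all their weights are frozen, and then insert identity layers if $L>6$. The loss Hessian of the full network is $\mathcal D\tilde H\mathcal D$, where $\mathcal D=\operatorname{diag}(\varepsilon^{d_i})$ and $\tilde H$ is the loss Hessian in the coordinates $\tilde\theta$. As $\gamma\to0$, the trajectory in these coordinates converges uniformly, as in Lemma B.1. Hence $\mathcal D\tilde H\mathcal D$ converges uniformly to the active Hessian extended by zeros, and its top eigenvalue converges as well. ∎
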